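# Sharp limits on transient losses in radial microgrids with identical inverters and decoupled droop dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large the transient power losses of a radial droop-controlled microgrid can be. The model is that of Tegling, Gayme and Sandberg: it is linearized and decoupled, with identical inverters, uniform shunts and a uniform resistance-to-reactance ratio. For every network size and mean line susceptance, we find the largest voltage-control loss over all trees and all allocations of susceptance, up to an additive constant independent of size. The worst case depends on the mean susceptance normalized by the voltage droop gain. It is a line graph below about 1.70, a star above about 2.30, and a line attached to a star in between. We also prove that, given a lower bound on the line susceptances whose normalized value is at most 1, the uniform star has the smallest losses of all connected networks. The threshold 1 is sharp. For equal lines in this range, the line graph is therefore essentially the most costly radial network.

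## I. Introduction

Droop control lets the inverters of a microgrid reject disturbances without communicating. The corrective power flows pass through resistive lines, so this service has a cost. Bamieh and Gayme [2] expressed that cost as an $\mathcal H_2$ norm. For constant voltages and uniform parameters, they found it to be independent of the topology.

Tegling, Gayme and Sandberg [1] showed that variable voltages add a second term, which does depend on the topology and grows whenever a line is added or strengthened. They treated the complete graph and the line graph as the two extremes of connectivity, and bounded the losses of the line graph in terms of its mean susceptance. This leaves two questions about the radial networks typical of distribution grids. How far can the bound be lowered? Is the line graph the network with the smallest losses?

Related extremal problems have been studied for other spectral quantities. Ghosh, Boyd and Saberi [3] allocate a conductance budget to minimize total effective resistance, which corresponds to the limit of infinitely strong lines in our problem. Zeng [4] studies extremal hitting times of weighted trees. Johnson and Walters [5] compare star-like and regular graphs for average resistance, and combine constructions by joining them at a root, an idea we also use. Among unweighted trees, the star minimizes and the path maximizes every coefficient of $\det(I+tL)$, where $L$ is the Laplacian [6], [7]. The voltage loss is a logarithmic derivative of this determinant and does not inherit that ordering.

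The present work answers both questions within the decoupled model of [1]. Our main result replaces the radial bound of [1] by the best possible one, up to an additive constant. The extremal network changes twice as the lines become stronger. We then identify the connected network of least loss when the normalized minimum susceptance is at most 1. Above that value we do not determine the minimum, but we show that it is asymptotically attained by neither the star nor the line graph.

Sections II and III recall the model and the performance measure. Section IV states and discusses the results, and Section V concludes. The proofs are in the Appendix.

## II. Problem setup

Consider a connected Kron-reduced network with $N\ge2$ inverter nodes. Line $e$ has susceptance $b_e>0$ and conductance $\alpha b_e$, and $L_B$ is the Laplacian with weights $b_e$. We call the network *radial* if its graph is a tree, and *uniform* if all $b_e$ are equal. As in [1], a *line graph* is a path.

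We keep the assumptions of [1, Sec. IV]. All inverters have the same droop gains $k_P,k_Q>0$, filter constants $\tau_P,\tau_Q>0$ and shunt susceptance $\bar b\ge0$. The linearized phase and voltage dynamics are decoupled:

$$\dot\delta=\omega,\qquad \tau_P\dot\omega=-\omega-k_PL_B\delta+\mathrm w^\omega,\qquad \tau_Q\dot V=-(c_QI+k_QL_B)V+\mathrm w^V .$$

Here $c_Q=1+2k_Q\bar b$, and $\mathrm w$ is white noise with unit covariance. No restriction is placed on node degrees.

## III. System performance

The instantaneous losses are $\alpha(\delta^TL_B\delta+V^TL_BV)$. Define the normalized susceptances and their Laplacian by

$$t_e=\frac{k_Q}{c_Q}b_e,\qquad L=\frac{k_Q}{c_Q}L_B .$$

By the main theorem of [1], the expected steady-state losses equal

$$\|H\|_2^2=\frac{\alpha}{2k_P}(N-1)+\frac{\alpha}{2\tau_Qk_Q}\,J,\qquad J=N-\operatorname{tr}(I+L)^{-1}.\tag{1}$$

Only the normalized voltage loss $J$ depends on the lines, and it is strictly increasing in each $t_e$. We state all results in terms of $J$.

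Let $\bar t$ be the mean of the $t_e$. The line graph bound of [1, Sec. IV-C] reads

$$J\le (N-1)\frac{2\bar t}{1+2\bar t}.\tag{2}$$

Its proof uses only that there are $N-1$ lines, so it applies to every radial network.

## IV. Limits on the losses

### A. The largest losses in a radial network

Let $u_*\approx0.35793$ be the root of $9(1+u^2)^2=32u$ in $(0,\frac12)$. Put

$$w_*=\sqrt{2u_*^3},\qquad t_1=\frac{1-u_*^2}{4u_*^2}\approx1.701,\qquad t_2=\frac1{w_*}-1\approx2.302,$$

and

$$\Phi(t)=\begin{cases}1-(1+4t)^{-1/2},&0<t\le t_1,\\ (1-w_*)^2+w_*^2\,t,&t_1\le t\le t_2,\\ t/(1+t),&t\ge t_2.\end{cases}$$

The first and last expressions are the losses per line of a large uniform line graph and a large uniform star. The middle one is their common tangent.

**Theorem 4.1.** *Every radial network with $N$ nodes and mean normalized susceptance $\bar t$ satisfies*

$$\boxed{\,J\le (N-1)\,\Phi(\bar t)+\tfrac13\,}\tag{3}$$

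*For every $N\ge2$ and $\bar t>0$, this is attained up to an additive constant:*

1. *If $\bar t\le t_1$, the uniform line graph has $J\ge(N-1)\Phi(\bar t)$.*
2. *If $\bar t\ge t_2$, the uniform star has $J\ge(N-1)\Phi(\bar t)$.*
3. *If $t_1<\bar t<t_2$, a suitably weighted line graph attached to the hub of a star has mean $\bar t$ and $J\ge(N-1)\Phi(\bar t)-0.7$.*

*Proof:* See Appendix.

The coefficient in (2) can thus be lowered to $\Phi(\bar t)$ and no further. The improvement is strict for every $\bar t$. The following table gives the loss per line as $N\to\infty$.

| $\bar t$ | Uniform star | Uniform line | Worst tree, $\Phi$ | Bound (2) |
|---|---|---|---|---|
| 0.1 | 0.0909 | 0.1548 | 0.1548 | 0.1667 |
| 1 | 0.5000 | 0.5528 | 0.5528 | 0.6667 |
| 2 | 0.6667 | 0.6667 | 0.6695 | 0.8000 |
| 10 | 0.9091 | 0.8438 | 0.9091 | 0.9524 |

### B. The smallest losses in a connected network

The mean susceptance gives no lower bound that grows with $N$, since almost all susceptance can be placed on one line. We therefore use the minimum susceptance, as [1] does for complete graphs.

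**Theorem 4.2.** *Let $0<t\le1$. Every connected network with $N$ nodes and $t_e\ge t$ on all lines satisfies*

$$J\ge(N-2)\frac{t}{1+t}+\frac{Nt}{1+Nt}.\tag{4}$$

*Equality holds exactly for the star with all $t_e=t$.*

*Proof:* See Appendix.

The next result shows that the restriction $t\le1$ is necessary, and that the line graph is never asymptotically optimal.

**Proposition 4.3.** *Let $j_\ell(t)$ be the limit of $J/(N-1)$, as $k\to\infty$, for a hub with $k$ unbranched feeders of $\ell$ nodes each and all $t_e=t$. Then:*

1. *$j_2(t)<t/(1+t)$ if and only if $t>1$.*
2. *For every $t>0$, $j_\ell(t)<1-(1+4t)^{-1/2}$ for all sufficiently large $\ell$.*

*Proof:* See Appendix.

### C. Connectivity and losses

**Corollary 4.4.** *Among uniform radial networks with $N$ nodes and normalized susceptance $t\le1$,*

$$J_{\rm star}\le J\le J_{\rm line}+\tfrac13 .$$

*Moreover, $\lim_{t\to0}\lim_{N\to\infty}J_{\rm line}/J_{\rm star}=2$.*

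*Proof:* The inequalities follow from Theorems 4.1 and 4.2. The inner limit is $(1-(1+4t)^{-1/2})(1+t)/t$. ∎

For example, take $k_Q=0.05$, $c_Q=1$ and $b_e=2$ p.u. A large line graph then has about 70% higher voltage losses than a star built from the same lines.

With lines of susceptance $b$ and $N\ge3$, the star has algebraic connectivity $b$, while the line graph has $2b(1-\cos(\pi/N))$. The trade-off between connectivity and losses described in [1] holds when lines are added or strengthened. When lines are rearranged, both can improve at once.

## V. Summary and conclusions

For the decoupled model with uniform parameters, the worst-case voltage loss of a radial microgrid is $(N-1)\Phi(\bar t)$, up to an additive constant. If the normalized minimum susceptance is at most 1, the best connected network is exactly the uniform star. The least connected tree is therefore a poor guide to low losses: for weak lines it is essentially the worst one. The minimizer for $t>1$ and the corresponding limits for cross-coupled dynamics are not determined here.

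## Appendix

### Proof of Theorem 4.1

Write $m=N-1$ and $a_+=\max(a,0)$. For $u\in[u_*,1)$ define

$$\eta=2u^3,\quad w=\sqrt\eta,\quad \mu=\tfrac12(1-u)^2(2+u),\quad \nu=\tfrac12(1-u)^2(1+u).$$

Then $\mu+\eta t$ is the tangent to $1-(1+4t)^{-1/2}$ at $t_u=(1-u^2)/(4u^2)$. Also $\nu\le0.28$ and

$$(1-w)_+^2\le\mu.\tag{5}$$

For $u\le\frac12$, this follows from $\mu-(1-w)^2=u\,[2\sqrt{2u}-\frac32(1+u^2)]$. The bracket is concave, zero at $u_*$ and positive at $\frac12$. For $u\ge\frac12$, it follows from $w\ge u$.

The main step is the following inequality, in which $\varepsilon=0.027$.

**Proposition A.1.** *For every $u\in[u_*,1)$ and every weighted tree,*

$$W:=J-\eta\sum_et_e-\mu m\le\nu+\varepsilon .$$

We split $W$ into one term per line and bound these terms. Bounding a logarithmic derivative through local variables is in the spirit of the occupancy method [8]. Near $u_*$, some lines ending in leaves contribute positive terms, and these must be offset by other lines.

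#### 1) Decomposition over lines

Let $R=(I+L)^{-1}$. Fix a line $e=\{i,k\}$ of weight $t$, and let $R^0$ be the same inverse with $e$ deleted. Since the graph is a tree, $R^0_{ik}=0$. Put $x=R^0_{ii}$ and $y=R^0_{kk}$, both in $(0,1]$, and define

$$K=x+y+\frac1t,\qquad p_x=\frac xK,\qquad z_x=x(1-p_x),\qquad \rho(x)=\frac{p_x}{1-z_x}=\frac{x}{K(1-x)+x^2}.$$

Define $p_y,z_y,\rho(y)$ in the same way.

The Sherman–Morrison formula gives $R_{ii}=z_x$ and $t(R_{ii}-R_{ik})=p_x$. By the $(i,i)$ entry of $(I+L)R=I$, the quantities $p$ at node $i$ sum to $1-R_{ii}$. Hence the quantities $\rho$ at each node sum to 1. Set

$$s=p_x+p_y,\qquad n=\rho(x)+\rho(y),\qquad \Gamma=s-\eta t-\mu-\nu(n-1).$$

Then $\sum_es_e=J$ and $\sum_en_e=N$, so

$$W=\nu+\sum_e\Gamma_e.\tag{6}$$

We regard $\Gamma$ as a function of arbitrary $t>0$ and $x,y\in[0,1]$ with $x+y>0$. Note that $\rho(x),\rho(y)\le1$ and $n\ge s$.

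For $x>0$, put $q=1/(1+tx)$ and $z=z_y$. Substitution gives $1/z=1/y+tq$ (with $z=0$ when $y=0$), $p_y=tqz$, and

$$s=1-q+tq^2z,\quad z_x=xq+(1-q)^2z,\quad n-1=\frac{tqz}{1-z}-\Big(\frac1x-1\Big)\frac{z_x}{1-z_x}.\tag{7}$$

At a leaf, $x=1$. With $r=1-q=tq$, we then have

$$\Gamma=r-\frac{\eta r}{q}-\mu+r\Big(qz-\frac{\nu z}{1-z}\Big),\qquad qz-\frac{\nu z}{1-z}\le(\sqrt q-\sqrt\nu)_+^2.\tag{8}$$

#### 2) Bounds for a single line

**Lemma A.2.** *If $x=y$, or $n\le1$, or $u\ge\frac12$, then $\Gamma\le0$.*

*Proof:* Since $z_x=p_x(1-p_x)/(t(1-s))$, we have $p_xz_x+p_yz_y=g/t$, where

$$g=\frac{s^2(2-s)+(p_x-p_y)^2(2-3s)}{4(1-s)}.$$

The Cauchy–Schwarz inequality gives $s^2\le n(s-g/t)$. As $0\le(p_x-p_y)^2\le s^2$,

$$g\ge\min\{h(s)^2,s^2\},\qquad h(s)=\frac s2\sqrt{\frac{2-s}{1-s}}.$$

Suppose first that $g\ge h(s)^2$, which includes the case $x=y$. Then

$$Q(s,n,t):=\frac{s^2}{n}+\frac{h(s)^2}{t}-s\le0.$$

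The function $h$ is a product of nonnegative increasing convex functions, so $h$ and hence $Q$ are convex. At $(1-u,1,t_u)$, $Q$ vanishes and has gradient $\frac{2}{1+u}(1,-\nu,-\eta)$. The tangent plane inequality there gives $\Gamma\le0$.

Otherwise $g\ge s^2$, and so $s\le nt/(n+t)\le(1-w)_+^2n+\eta t$. By (5),

$$\Gamma\le-(\mu-\nu)(1-n),\tag{9}$$

which settles the case $n\le1$. If $u\ge\frac12$, we instead use $w\ge u$ and $n\le2$ to obtain

$$\Gamma\le n\big((1-u)^2-\nu\big)-(\mu-\nu)\le(1-u)^2(\tfrac12-u)\le0.\qquad∎$$

**Lemma A.3.** *Suppose $x\ge y$ and $\Gamma(x,y,t)>0$. Then $x+y>1$, and $\Gamma(x+\theta,y-\theta,t)>0$ for all $0\le\theta\le1-x$.*

*Proof:* Fix $t$ and $\sigma=x+y$, which also fixes $K$ and $s$. In terms of $P=xy$,

$$n=\frac{K\sigma-(2K-\sigma)P}{K^2(1-\sigma+P)+K(\sigma^2-2P-\sigma P)+P^2}.$$

This is a positive affine function divided by a positive convex function. Its superlevel sets are therefore intervals, and so is the set of $P$ with $\Gamma\le0$. By Lemma A.2, that interval contains the largest value of $P$, where $x=y$. Thus $\Gamma$ stays positive as $P$ decreases from a point where it is positive. The value $y=0$ cannot be reached, since there $n\le1$. ∎

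**Lemma A.4.** *If $u\ge0.36$, then $\Gamma\le0$ everywhere.*

*Proof:* By Lemmas A.2 and A.3, we may assume $u\le\frac12$ and $x=1$. Let $S=\sqrt\mu+w\ge1$, $q_0=w/S\in[\frac14,w]$ and $D=\sqrt w-\sqrt\nu>0$. Then

$$\frac{\mu}{1-q}+\frac\eta q=S^2\Big(1+\frac{(q-q_0)^2}{q(1-q)}\Big)\ge S^2+5(\sqrt q-\sqrt{q_0})^2,$$

because $(\sqrt q+\frac12)^2\ge2\sqrt q\ge5q(1-q)$. Moreover,

$$(\sqrt q-\sqrt\nu)_+^2\le\big(|\sqrt q-\sqrt{q_0}|+D\big)^2\le5(\sqrt q-\sqrt{q_0})^2+\tfrac54D^2.$$

So (8) gives $\Gamma/r\le1-S^2+\frac54D^2$.

At $u=0.36$ we have $S>1.0006$, $S'>\frac13$ and $D<0.025$. On $[0.36,0.5]$,

$$S''=\frac3{2\sqrt{2u}}-\frac{3(3+u)}{16(1+u/2)^{3/2}}\ge\frac32-\frac12=1,$$

$$D'=\frac34\Big(\frac2u\Big)^{1/4}+\frac{1+3u}{2\sqrt{2(1+u)}}\le1.16+0.73<1.9.$$

With $\theta=u-0.36\in[0,0.14]$, it follows that

$$S^2-1\ge2(S-1)\ge0.0012+\tfrac23\theta+\theta^2\ge\tfrac54(0.025+1.9\,\theta)^2\ge\tfrac54D^2.\qquad∎$$

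In the remaining range $u_*\le u\le0.36$, evaluation at the endpoints gives

$$0.0917\le\eta\le0.0934,\quad 0.2785\le\nu\le0.28,\quad \mu\ge0.4833,\quad \mu-\nu\ge0.2048,\quad 0.3028\le w\le\nu+\varepsilon.$$

**Lemma A.5.** *Let $u_*\le u\le0.36$ and $z=z_y$.*

- *(a) If $x=1$, then $\Gamma\le\varepsilon p_y(1-8z)$.*
- *(b) If $x,y\le0.96$, then $\Gamma\le0$.*
- *(c) If $0<x,y\le\frac23$, then $\Gamma\le-\varepsilon(1-8z)_+$.*

*Proof of (a):* By (5) and (8),

$$\Gamma\le-\frac{(q-w)^2}{q}+rz\Big(q-\frac\nu{1-z}\Big).\tag{10}$$

Completing the square gives $-(q-w)^2/q+rz(q-w)\le qr^2z^2/4\le rz^2/16$. Since $1/(1-z)\ge1+z$,

$$\Gamma\le rz\big(w-\nu-(\nu-\tfrac1{16})z\big)\le\varepsilon rz(1-8z).$$

Finally, $rz=p_y$.

*Proof of (b):* Suppose (b) fails. By Lemma A.3, there are $y,t$ such that $\Gamma$ is positive at both $(1,y,t)$ and $(0.96,y+0.04,t)$.

At the first point, (a) gives $z<\frac18$. Equations (8) and (10) give $q>\nu$ and $|q-w|<q-\sqrt{\nu q}$. Hence

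$$0.29<\frac{w+\nu}2<q<\frac\eta\nu<0.336.$$

It follows that $0.4<1/t<0.51$, $r<0.71$ and $y=1/(1/z-r)<0.14$. In particular, $1.4<K<1.51+y$. By (a), $\Gamma\le0.71\,\varepsilon/32<0.0006$ at this point.

We now move to the second point. Along the way $K$ is fixed, and $\rho'(\xi)=(K-\xi^2)/(K(1-\xi)+\xi^2)^2$. For $0\le\xi\le0.2$ we have $\rho'(\xi)\ge(1+2\xi)/K$. Indeed, after clearing denominators this reads

$$\xi^2\big[K^2(3-2\xi)-K(3+2\xi-4\xi^2)-\xi^2(1+2\xi)\big]\ge0,$$

and the bracket is at least $K(2.6K-3.4)-0.056>0$. For $0\le\theta\le0.04$ we also have $\rho'(1-\theta)\le(K-1+2\theta)/0.952$.

Integrating, $n$ increases by at least

$$0.04\Big[\frac{1.04+2y}{1.51+y}-\frac{0.55+y}{0.952}\Big]>0.04\cdot0.07.$$

The last step holds because the bracket is concave in $y$ and exceeds $0.07$ at $y=0$ and $y=0.14$. Thus $\Gamma$ falls by more than $0.0028\,\nu>0.0006$. It is negative at the second point, a contradiction.

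*Proof of (c):* By (b), we may assume $z<\frac18$. If $t\ge6$, then $n\ge s$ gives $\Gamma\le1-\mu-6\eta<-\varepsilon$.

Let $t<6$. Fix $x$ and $t$, and regard $\Gamma$ as a function of $z\in[0,\frac18]$. At $z=\frac18$ we have $y=1/(8-tq)<\frac12$, so $\Gamma(\frac18)\le0$ by (b). By (7), $\Gamma(z)+\nu tqz^2/(1-z)$ is convex. Comparing it with its chord gives

$$\Gamma(z)\le(1-8z)\Big[\Gamma(0)+\frac{\nu tqz}{7(1-z)}\Big]\le(1-8z)\Big[\Gamma(0)+\frac{tq}{175}\Big].$$

It remains to show that the last bracket, which we call $B$, is at most $-\varepsilon$. Put $a=1/x\ge\frac32$. At $z=0$ we have $s=t/(a+t)$ and $n=t/(a-1+t)$, so

$$B=\frac{t(1+a/175)}{a+t}+\frac{\nu(a-1)}{a-1+t}-\eta t-\mu.$$

If $t<1$, then $1-n\ge\frac13$. Since $s=nt/(n+t)$, inequality (9) applies and gives $B\le-0.2048/3+1/175<-\varepsilon$.

If $1\le t<6$, then $B$ decreases in $a$, because

$$\Big(1-\frac t{175}\Big)\Big(\frac{a-1+t}{a+t}\Big)^2\ge0.96\cdot0.36>\nu.$$

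Taking $a=\frac32$ yields

$$B\le f(t):=\frac{1.009\,t}{t+1.5}+\frac{0.14}{t+0.5}-0.0917\,t-0.4833.$$

The function $f$ is concave on $[1,\infty)$, with $f(2)<-0.034$, $0<f'(2)<0.01$ and $f'(2.5)<0$. Hence $f<-0.029<-\varepsilon$ there. ∎

#### 3) Proof of Proposition A.1

For $u\ge0.36$, use (6) and Lemma A.4. Let $u_*\le u\le0.36$. A single node has $W=0$.

Suppose the proposition fails, and take a counterexample with the fewest lines. On this tree choose weights in $[0,\infty)^m$ that maximize $W$. They exist because $J\le m$. By continuity, smaller trees satisfy the proposition also with zero weights.

Deleting a line of weight $t$ leaves two smaller trees, with values $W_1,W_2\le\nu+\varepsilon$. By the Sherman–Morrison formula,

$$W=W_1+W_2-\mu+\Big[\frac{ct}{1+t\sigma}-\eta t\Big],$$

where $\sigma=x+y$ and $c>0$ do not depend on $t$. Since $W>\nu+\varepsilon$, the bracket exceeds $\mu-\nu-\varepsilon\ge0.1778$. In particular $t>0$, so maximality gives $c=\eta(1+t\sigma)^2$. The bracket then equals $\eta t^2\sigma$, and therefore

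$$t^2(x+y)>1.9\quad\text{on every line}.\tag{11}$$

Since $x+y\le2$, all weights exceed $0.97$. If an endpoint of a line meets another line of weight $t'$, deleting all remaining lines shows that its value $x$ is at most $(1+t')/(1+2t')<0.68$. For $N\ge3$ every line has such an endpoint, so (11) shows that all weights exceed 1. The same estimate now gives $x<\frac23$ at every endpoint that is not a leaf.

Root the tree at a node that is not a leaf, or at either node if $N=2$. Consider a node $k$ that has children. The quantities $p$ at $k$ sum to at most 1. By Lemma A.5(a), the lines from $k$ to its leaf children thus contribute at most $\varepsilon(1-8R_{kk})_+$ to $\sum_e\Gamma_e$.

If $k$ is not the root, the line to its parent has no leaf endpoint. By Lemma A.5(c), it contributes at most $-\varepsilon(1-8R_{kk})_+$.

Each line has been counted exactly once, and only the root's term is left over. Hence $\sum_e\Gamma_e\le\varepsilon$, and (6) gives a contradiction. ∎

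#### 4) The upper bound

Note that $\nu+\varepsilon<\frac13$. For $\bar t\le t_1$, apply Proposition A.1 with $u=(1+4\bar t)^{-1/2}$. For $t_1\le\bar t\le t_2$, apply it with $u=u_*$, where $\mu=(1-w_*)^2$.

For $\bar t>t_2$, divide all weights by $\theta=\bar t/t_2$, and let $\tilde J$ be the resulting loss. The increasing concave function $F(v)=\theta v/(1+(\theta-1)v)$ maps $\lambda/(1+\lambda)$ to $\theta\lambda/(1+\theta\lambda)$. Apply Jensen's inequality over the $m$ nonzero eigenvalues, and then take the tangent at $v_2=t_2/(1+t_2)$:

$$J\le mF(\tilde J/m)\le m\frac{\bar t}{1+\bar t}+\frac{F'(v_2)}3 .$$

Here $F'(v_2)=\dfrac{\bar t/(1+\bar t)^2}{t_2/(1+t_2)^2}\le1$, since $\bar t>t_2>1$. This proves (3).

#### 5) The extremal networks

For the uniform line graph of weight $t$, the nonzero eigenvalues of $L$ are those of the $m\times m$ matrix $M=t\operatorname{tridiag}(-1,2,-1)$. This is a principal submatrix of the Laplacian $L_\infty$ of the infinite line. The diagonal entries of $(I+M)^{-1}$ are therefore at most those of $(I+L_\infty)^{-1}$, which equal

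$$\frac1{2\pi}\int_{-\pi}^{\pi}\frac{d\vartheta}{1+2t(1-\cos\vartheta)}=(1+4t)^{-1/2}.\tag{12}$$

This proves part 1. The uniform star has the nonzero eigenvalues $t$, with multiplicity $N-2$, and $Nt$. This proves part 2.

For part 3, let $k=\lfloor m(\bar t-t_1)/(t_2-t_1)\rfloor<m$. Attach to a hub $k$ leaves by lines of weight $t_2$, and one feeder of $m-k$ lines of weight $t_1$. Increase the weight of the feeder's first line until the mean is $\bar t$. Deleting that line lowers $J$ and leaves a uniform star and a uniform line graph. Since $\Phi$ is affine on $[t_1,t_2]$,

$$J\ge k\Phi(t_2)+(m-k-1)\Phi(t_1)\ge m\Phi(\bar t)-\Phi(t_2)>m\Phi(\bar t)-0.7.\qquad∎$$

### Proof of Theorem 4.2

By strict monotonicity, it suffices to treat trees with all weights equal to $t$. Let $\kappa=1/t\ge1$. For a tree $T$ with unweighted Laplacian $L_T$, put $D_T(\kappa)=\det(\kappa I+L_T)$. Then $J=N-\kappa D_T'/D_T$.

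Suppose $T$ is not a star. The second node $i$ of a longest path has $d\ge1$ leaf neighbors and exactly one other neighbor $k$, which is not a leaf. Move these $d$ leaves from $i$ to $k$, and call the new tree $T'$. This is the transformation used for Laplacian coefficients in [7].

For each neighbor $j\ne i$ of $k$, let $L_j$ be the unweighted Laplacian of the component of $T-k$ containing $j$. Put $x_j=[(I+L_j/\kappa)^{-1}]_{jj}$, and define

$$c=\frac\kappa{1+\kappa},\qquad \xi=\sum_j\frac{1+\kappa}{\kappa+x_j}>0 .$$

Each $x_j$ is at most 1 and nondecreasing in $\kappa$. Hence $(\kappa+x_j)/(1+\kappa)=1-(1-x_j)/(1+\kappa)$ is nondecreasing, and $\xi$ is nonincreasing.

Eliminate all nodes other than $k$ and $i$. The eliminated blocks are the same for $T$ and $T'$, and the Schur complements are, respectively,

$$\begin{bmatrix}\kappa+1+c\xi&-1\\-1&\kappa+1+cd\end{bmatrix},\qquad\begin{bmatrix}\kappa+1+c\xi+cd&-1\\-1&\kappa+1\end{bmatrix}.$$

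Therefore

$$\frac{D_T}{D_{T'}}=1+\frac{d\kappa}{(1+\kappa)^2}\cdot\frac{\xi}{\xi+\kappa+d+2}.$$

For $\kappa\ge1$, the first factor has nonpositive derivative and the second has negative derivative. So $D_T'/D_T<D_{T'}'/D_{T'}$, which means $J(T)>J(T')$.

The move increases the number of leaves, so repeating it ends at the star. The loss of the star is the right side of (4). ∎

### Proof of Proposition 4.3

A feeder with the hub held at zero has the eigenvalues $2t(1-\cos\vartheta_j)$, where $\vartheta_j=(2j-1)\pi/(2\ell+1)$ and $j=1,\dots,\ell$. Taking differences between feeders shows that each is an eigenvalue of $L$ with multiplicity at least $k-1$. Only $\ell+1$ eigenvalues remain. Hence

$$j_\ell(t)=1-\frac{f_\ell}{\ell},\qquad f_\ell=\sum_{j=1}^\ell\frac1{1+2t(1-\cos\vartheta_j)}.$$

For $\ell=2$ we have $f_2=(2+3t)/(1+3t+t^2)$. This exceeds $2/(1+t)$ exactly when $t>1$, which proves part 1.

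Now let $u=(1+4t)^{-1/2}$. The points $\pm\vartheta_j$ and $\pi$ are equally spaced on the circle. The integrand in (12) has geometrically decaying Fourier coefficients and equals $u^2$ at $\pi$. Consequently $2f_\ell+u^2=(2\ell+1)u+o(1)$ as $\ell\to\infty$. Thus

$$f_\ell=\ell u+\tfrac12u(1-u)+o(1)>\ell u$$

for large $\ell$, which proves part 2. ∎
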